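# Learning Decision Trees of Bounded Rank from Noisy Examples in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakakibara proved that decision trees of rank at most $r$ over $n$ variables are polynomially learnable in the presence of classification noise. For fixed $r$, accuracy $\epsilon$, and noise rate at most $(1-\gamma)/2$, his algorithm uses $\tilde O(n^{r+1}/(\epsilon\gamma)^3)$ examples and $\tilde O(n^{3r+1}/(\epsilon\gamma)^4)$ time. We give an algorithm that uses $\tilde O(n^r/(\epsilon\gamma)^2)$ examples and $\tilde O(n^{r+1}/(\epsilon\gamma)^2)$ time, and still outputs a tree of rank at most $r$. Its running time is thus nearly linear in the length of its sample. We also prove that every learning algorithm, whatever its hypotheses, needs time $\Omega(n^{r+1}/(\epsilon\gamma^2))$. Hence our dependence on $n$ and $\gamma$ is optimal up to logarithmic factors. Without noise, a simpler version takes expected time $\tilde O(n^{r+1}/\epsilon)$. This improves the bound $\tilde O(n^{3r}/\epsilon)$ of Ehrenfeucht and Haussler, and is nearly optimal in both $n$ and $\epsilon$.

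**Keywords.** PAC learning, classification noise, decision trees, rank, nearly linear time, lower bounds

## 1. Introduction

In the model of Valiant (1984), a learner must approximate an unknown function from examples drawn from an arbitrary distribution. Ehrenfeucht and Haussler (1989) showed that decision trees of any fixed rank $r$ can be learned in polynomial time in this model. Sakakibara (1993, Theorem 18) proved that this remains true under the classification noise of Angluin and Laird (1988), which reverses each label independently with a fixed probability.

Both algorithms take time about $n^{3r}$ or more, although about $n^r$ examples carry enough information to learn the target. This article shows that the extra computation is unnecessary. The table gives the bounds for fixed $r$, without logarithmic factors.

| Result | Noise | Examples | Time |
|---|---|---|---|
| Ehrenfeucht & Haussler (1989) | no | $n^r/\epsilon$ | $n^{3r}/\epsilon$ |
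| Theorem 15 | no | $n^r/\epsilon$ | $n^{r+1}/\epsilon$ |
| Sakakibara (1993) | yes | $n^{r+1}/(\epsilon\gamma)^3$ | $n^{3r+1}/(\epsilon\gamma)^4$ |
| **Theorem 13** | yes | $n^r/(\epsilon\gamma)^2$ | $n^{r+1}/(\epsilon\gamma)^2$ |
| Lower bounds | either | $n^r/(\epsilon\gamma^2)$ (Simon, 1990, 1996) | $n^{r+1}/(\epsilon\gamma^2)$ (Theorem 16) |

We keep the recursion on rank of Ehrenfeucht and Haussler and change it in three ways. First, a recursive call that fails is suspended, and is resumed when its region shrinks. Second, each call works on a small weighted subsample. Third, sibling calls receive disjoint subsamples, even though their regions overlap. Disjointness keeps the total work nearly linear. It also makes the regions examined by a call independent of the noise in its own labels, which saves a factor $n$ in the sample size. The main difficulty is to divide the examples among overlapping, changing regions without increasing the variance too much.

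Section 2 reduces learning to the construction of an incremental kind of Occam algorithm. Section 3 constructs one, and section 4 proves the lower bound.

## 2. Learning decision trees from noisy examples

### 2.1. The learning model

Let $X_n=\{0,1\}^n$ with $n\ge2$, let $D$ be an unknown distribution on $X_n$, and let $f$ be the target function. The oracle $EX_\eta$ draws $\vec a$ from $D$ and returns $\langle\vec a,y\rangle$, where $y\neq f(\vec a)$ independently with probability $\eta$. The learner receives $\epsilon,\delta\in(0,1)$ and a bound $\eta_b$ with $\eta\le\eta_b<1/2$. With probability at least $1-\delta$, it must output a hypothesis $T$ such that
$$d(T,f)=\Pr_{\vec a\sim D}[T(\vec a)\ne f(\vec a)]\le\epsilon .$$

Put $\gamma=1-2\eta_b$. By increasing $\eta_b$ we may assume that $\gamma$ is a power of two; this changes $\gamma$ by a factor less than 2. Time is measured on a random access machine with fair coins and words of $O(\log m)$ bits, where $m$ is the sample size. The notation $\tilde O$ treats $r\ge1$ as fixed and hides powers of $\log(n/(\epsilon\gamma\delta))$.

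### 2.2. Decision trees and cubes

A leaf has *rank* 0. A tree whose two subtrees have ranks $r_0,r_1$ has rank $\max(r_0,r_1)$ if these differ, and $r_0+1$ if they are equal. The class $r$-DT$(n)$ consists of the functions computed by trees of rank at most $r$.

A *cube* is a subset of $X_n$ obtained by fixing some variables. A *chain* is a sequence of cubes, each obtained from the preceding one by fixing one more variable. A chain therefore has at most $n+1$ cubes. A *test* is a literal or the constant **true**, and we identify it with the set of assignments satisfying it. A test is *available* in a cube $R$ if it is **true** or its variable is not fixed in $R$. We say that $f$ has *rank at most $j$ on $R$* if it agrees on $R$ with a tree of rank at most $j$. This property passes to subcubes.

**Lemma 1** (cf. Ehrenfeucht & Haussler, 1989) *Let $j\ge1$. If $f$ has rank at most $j$ on $R$, then it has rank at most $j-1$ on $R\cap\ell$ for some test $\ell$ available in $R$.*

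*Proof.* Take a smallest tree of rank at most $j$ that agrees with $f$ on $R$. If it is a leaf, take $\ell=$ **true**. Otherwise its root variable is not fixed in $R$, by minimality, and one of its two subtrees has rank at most $j-1$. Take the literal leading to that subtree. □

For a list $\Lambda=((\ell_1,T_1),\ldots,(\ell_k,T_k))$ of literals and trees, write $(\Lambda;T)$ for the tree

> **if** $\ell_1$ **then** $T_1$ **elseif** … **elseif** $\ell_k$ **then** $T_k$ **else** $T$.

Let $\mathcal T_0=\{0,1\}$. Let $\mathcal T_j$ consist of all trees $(\Lambda;T)$ with $0\le k\le n$ and $T_1,\ldots,T_k,T\in\mathcal T_{j-1}$.

**Lemma 2** *Every tree in $\mathcal T_j$ has rank at most $j$ and at most $(n+1)^j$ leaves. Moreover, $\ln|\mathcal T_j|\le(n+1)^j\ln(4n+2)$.*

*Proof.* All three claims follow by induction. For the last, use $|\mathcal T_j|\le(2n+1)^n|\mathcal T_{j-1}|^{n+1}$, which says that $(2n+1)|\mathcal T_j|\le((2n+1)|\mathcal T_{j-1}|)^{n+1}$. □

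### 2.3. Earlier results

Ehrenfeucht and Haussler (1989) find a tree of rank at most $r$ consistent with $m$ noiseless examples in time $O(m(n+1)^{2r})$, and they take $m=\tilde O(n^r/\epsilon)$. Sakakibara relaxes their stopping rule and tries a grid of values for the noise rate. His Theorem 5 and Lemmas 15 and 16 give the following form of his Theorem 18.

**Theorem 3** (Sakakibara, 1993) *The class $r$-DT$(n)$ is learnable from $EX_\eta$ by trees of rank at most $r$, with $\tilde O(n^{r+1}/(\epsilon\gamma)^3)$ examples and in time $\tilde O(n^{3r+1}/(\epsilon\gamma)^4)$.*

Elomaa and Kivinen (1991) also proved polynomial learnability with noise. Statistical queries give another route to noise tolerance (Kearns, 1998; Aslam & Decatur, 1998), but do not reduce the work of the algorithm being simulated. Simon (1995) learns these trees with $O(n^{2r})$ equivalence queries. Blum (1992) showed that they are $r$-decision lists, so the algorithm of Rivest (1987) applies. That algorithm does not output a tree, and it evaluates $\Theta(n^r)$ terms on each of $\Omega(n^r)$ examples.

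Koch, Strassle, and Tan (2024) and Vardi (2026) give conditional superpolynomial lower bounds for trees of polynomial size. Both cite the algorithm of Ehrenfeucht and Haussler as the best known for arbitrary distributions. We know of no earlier algorithm with running time $n^{r+O(1)}$, even without noise.

The Vapnik–Chervonenkis dimension of $r$-DT$(n)$ is $\sum_{i\le r}\binom ni$ (Simon, 1990). Hence $\Omega(n^r/(\epsilon\gamma^2))$ examples are necessary (Ehrenfeucht, Haussler, Kearns, & Valiant, 1989; Simon, 1996).

We borrow three further ideas. Keeping subproblems alive under deletions is used for singleton arc consistency by Bessiere and Debruyne (2005). Weighting by inverse sampling probabilities is due to Horvitz and Thompson (1952). The observation that a procedure reveals little about its data while it keeps giving the same answer underlies work on adaptive data analysis (Blum & Hardt, 2015; Dwork et al., 2015).

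### 2.4. Incremental Occam algorithms

An Occam algorithm (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1987) fits a sample with a hypothesis from a small class. We need one that keeps doing so while its domain shrinks.

Let $\langle z\rangle$ denote the least power of two that is at least $\max(1,z)$. Put
$$H=\langle 2\ln(4n+3)\rangle\ge4,\qquad N=H^2(n+1),\qquad \alpha_j=3\cdot700^j,\qquad K_j=\frac{N^jb}{\gamma^2}.$$
Here $b\ge\ln N$ is a confidence parameter. Two more parameters are shared by all recursive calls: a minimum weight $\omega>0$ and a guess $\theta$ for the noise rate.

A *weighted sample* is a family of examples $\langle\vec a_i,y_i\rangle$, $i\in I$, with weights $w_i\in[\omega,1]$. For a cube $C$, let
$$I[C]=\{i\in I:\vec a_i\in C\},\qquad W(C)=\sum_{i\in I[C]}w_i^2,\qquad \mathrm{err}(T,C)=\sum_{i\in I[C]:\,T(\vec a_i)\ne f(\vec a_i)}w_i .$$
Errors are always measured against the target $f$, not against the noisy labels.

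A *builder of order $j$* receives a weighted sample and then the cubes of a chain, one at a time. The first cube contains all the assignments of the sample. The builder answers each cube with a tree in $\mathcal T_j$ or with "none". It *succeeds* on the chain if both of the following hold.

- **(S)** If $\theta\le\eta+\gamma\omega$, then every tree $T$ given in answer to a cube $C$ satisfies $\mathrm{err}(T,C)\le\alpha_j(W(C)+K_j)$.
- **(C)** If $\theta\ge\eta$, then every cube on which $f$ has rank at most $j$ is answered with a tree.

The builder is *reliable* if, for every fixed target, assignments, weights, and chain, it succeeds with probability at least $1-\beta_j$, where
$$\beta_j=N^{2j+1}e^{-b}.$$
The probability is over the label noise and the builder's coins. Note that the chain is fixed in advance.

**Lemma 4** *Let $S$ denote a sum of independent random variables with values in $[0,1]$.*

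1. *With probability at least $1-e^{-b}$, $S\le2\,\mathbf E S+b$.*
2. *Given one such sum for each tree in $\mathcal T_j$, with probability at least $1-e^{-b}$ all of them satisfy $\mathbf E S\le2S+4(n+1)^jb\le2S+4K_j$.*

*Proof.* Convexity and independence give $\mathbf Ee^{S}\le e^{(e-1)\mathbf ES}\le e^{2\mathbf ES}$ and $\mathbf Ee^{-S}\le e^{-(1-1/e)\mathbf ES}\le e^{-\mathbf ES/2}$. Markov's inequality gives part 1, and also $\Pr[\mathbf ES>2S+2z]\le e^{-z}$. For part 2, take a union bound with $z=b+\ln|\mathcal T_j|$, which is at most $2(n+1)^jb$ by lemma 2. □

Figure 1 turns a builder into a learning algorithm. It uses a grid of noise rates as Sakakibara does, but searches the grid by bisection.

> **ALGORITHM *LEARN***
>
> **Input:** $EX_\eta$, the parameters $n,r,\epsilon,\delta,\gamma$, and a builder of order $r$.
>
> **Output:** A tree in $\mathcal T_r$.
>
> **Procedure:**
>
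> 1. Let $\omega$ be the largest power of two not exceeding $\epsilon/(8\alpha_r)$. Put $g=1/(2\gamma\omega)$, $b=\lceil\ln((g+2)N^{2r+1}/\delta)\rceil$, and $m=K_r/\omega^2$.
> 2. Draw $m$ examples and give each weight $\omega$. *Trial $k$* runs the builder on this sample with $\theta=k\gamma\omega$ and the single cube $X_n$.
> 3. Run trial $g$. If it answers "none", output 0 and stop. Otherwise put $lo=-1$ and $hi=g$.
> 4. While $hi-lo>1$, run trial $k=\lfloor(lo+hi)/2\rfloor$. Put $lo=k$ if it answers "none", and $hi=k$ otherwise.
> 5. Output the tree found in trial $hi$.

*Figure 1.* Learning with a builder.

**Theorem 5** *If the builder is reliable and $f\in r$-DT$(n)$, then with probability at least $1-\delta$ the output $T$ of LEARN satisfies $d(T,f)\le\epsilon$.*

*Proof.* Imagine that the coins for all trials $0,\ldots,g$ are drawn in advance. Let $e(T)$ be the number of sampled assignments on which $T$ differs from $f$. By reliability and lemma 4, except with probability $(g+1)\beta_r+e^{-b}\le\delta$, the builder succeeds in every trial and
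$$m\,d(T,f)\le2e(T)+4K_r\quad\text{for all }T\in\mathcal T_r .$$

Assume these events. By (C), trial $g$, which has $\theta=1/2$, returns a tree. At the end, either $lo=-1$ or trial $lo$ answered "none". In both cases $lo\cdot\gamma\omega<\eta$. Thus trial $hi=lo+1$ has $\theta\le\eta+\gamma\omega$, and (S) gives
$$\omega\,e(T)\le\alpha_r(\omega^2m+K_r)=2\alpha_r\omega^2m .$$
Hence $e(T)\le\epsilon m/4$ and $d(T,f)\le\epsilon/2+4\omega^2\le\epsilon$. □

## 3. A nearly linear-time robust algorithm for decision trees

We construct a reliable builder $GROW_j$ of each order $j$.

### 3.1. Building a leaf

On receiving a cube $C$, the builder $GROW_0$ computes
$$Y_v=\sum_{i\in I[C]}w_i\big(\mathbf 1[y_i\ne v]-\theta\big)\quad(v=0,1),\qquad \Delta=\gamma W(C)+b/\gamma .$$
It answers with the least $v$ for which $Y_v\le\Delta$, or with "none" if there is no such $v$.

**Lemma 6** *$GROW_0$ is reliable.*

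*Proof.* The summands of $Y_v$ are independent and have ranges of length $w_i$. If $W(C)>0$, the inequality of Hoeffding (1963) gives
$$\Pr[|Y_v-\mathbf EY_v|>\Delta]\le2e^{-2\Delta^2/W(C)}\le2e^{-b}.$$
If $W(C)=0$, there is no deviation. So, except with probability $4(n+1)e^{-b}\le\beta_0$, the deviation is at most $\Delta$ for both values of $v$ and every cube of the chain. Assume this, and note that
$$\mathbf EY_v=(1-2\eta)\,\mathrm{err}(v,C)-(\theta-\eta)\sum_{i\in I[C]}w_i .$$

If $\theta\ge\eta$ and $f=v$ on $C$, then $\mathbf EY_v\le0$ and $Y_v\le\Delta$. This proves (C).

If $\theta\le\eta+\gamma\omega$, then $(\theta-\eta)\sum_{i\in I[C]}w_i\le\gamma W(C)$, because $w_i\ge\omega$. An answer $v$ therefore satisfies $\gamma\,\mathrm{err}(v,C)\le2\Delta+\gamma W(C)$. Hence $\mathrm{err}(v,C)\le3(W(C)+K_0)$, which is (S). □

### 3.2. Building a tree of rank $j$

Figures 2 and 3 define $GROW_j$ for $j\ge1$. It keeps a list $\Lambda$ and the part $R$ of the current cube that the list does not yet cover. For every test $\ell$ available in $R$, it keeps a *child*, which is a copy of $GROW_{j-1}$ working on $R\cap\ell$. When a child supplies a tree, the list grows and $R$ shrinks.

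The *scale* $\sigma$ of a child measures the size of its region, and larger regions are sampled at lower rates. The *load* $L_i$ measures the demand made so far on example $i$. An example with a high load is offered to a new child with a smaller probability and a larger weight. A single random number $U_i$ decides which child, if any, receives it.

> **ALGORITHM $GROW_j$**
>
> **Input:** A weighted sample, followed by the cubes of a chain.
>
> **Output:** For each cube, a tree in $\mathcal T_j$ or "none".
>
> **Procedure** (on receiving a cube $C$)**:**
>
> 1. If $C$ is the first cube or $1+W(C)<p/2$, begin a new *phase*. Discard all children, and put $p=1+W(C)$, $R=C$, and $\Lambda=()$. For each $i\in I$, put $L_i=1$ and draw $U_i$ independently and uniformly from $[0,1)$. Call *UPDATE*.
> 2. Otherwise, if the phase is unfinished and $R\not\subseteq C$, replace $R$ by $R\cap C$. If $R$ is now empty, finish the phase with the tree $(\Lambda;0)$. If not, call *UPDATE*.
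> 3. While the phase is unfinished and the latest answer of some child is a tree, *select* the first such child in a fixed order of the tests. Let $\ell$ be its test and $T$ its answer.
>    - If $\ell=$ **true**, finish the phase with the tree $(\Lambda;T)$.
>    - Otherwise append $(\ell,T)$ to $\Lambda$, replace $R$ by $R\cap\bar\ell$, and call *UPDATE*.
> 4. Answer with the tree of the phase if it is finished, and with "none" otherwise.

*Figure 2.* The builder of order $j\ge1$.

> **SUBROUTINE *UPDATE***
>
> Discard the children whose tests are no longer available in $R$. Then, for each available test $\ell$ in order, compute $\sigma=\langle nW(R\cap\ell)/p\rangle$. If $\ell$ has a child of scale $\sigma$, send that child the cube $R\cap\ell$. Otherwise discard the child of $\ell$, if any, and create a child named $c=(\ell,\sigma)$ as follows.
>
> 1. Put $\sigma_c=\sigma$, $\tau_c=H^2\sigma$, and $A_c=I[R\cap\ell]$.
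> 2. For each $i\in A_c$, increase $L_i$ by $1/(H\sigma)$, and then put
> $$q_{ic}=\frac1{\tau_c\langle L_i\rangle},\qquad u_{ic}=\langle L_i\rangle w_i .$$
> Let $J_{ic}$ be the half-open interval of length $q_{ic}$ that starts where the previous interval of $i$ in this phase ends, or at 0 if there is none.
> 3. Put $I_c=\{i\in A_c: U_i\in J_{ic}\text{ and }u_{ic}\le1\}$.
> 4. Start $GROW_{j-1}$ with fresh coins on the examples $I_c$ with weights $u_{ic}$, and send it $R\cap\ell$.

*Figure 3.* Maintaining the children.

Between consecutive calls of *UPDATE* in a phase, exactly one more variable becomes fixed in $R$. So each child receives a chain. Its weights lie in $[\omega,1]$, and
$$q_{ic}u_{ic}=w_i/\tau_c. \tag{1}$$
The sets $I_c$ of a phase are disjoint, because the intervals of each example are disjoint. A finished phase keeps answering with the same tree until a new phase begins. Every cube $C$ answered during a phase satisfies
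$$p\le2(1+W(C)). \tag{2}$$

For a selected child $c$ with test $\ell$, let $Q_c$ be the set $I[R\cap\ell]$ at the moment of selection. Let $T_c$ be its tree, and put $M_c=\sum_{i\in Q_c}w_iu_{ic}$.

**Lemma 7** *The following hold in every phase, whatever the children answer.*

1. *There are at most $(2n+1)H$ possible names, and each is used at most once.*
2. *Every interval $J_{ic}$ lies in $[0,1/2)$.*
3. *The sets $Q_c$ are disjoint. If the phase answers $C$ with a tree $T$, then each $i\in I[C]$ lies in some $Q_c$, and $T(\vec a_i)=T_c(\vec a_i)$.*
4. *Over the selected children, $\sum\sigma_c\le3(n+1)$, $\sum\tau_c\le3N$, and $\sum M_c\le8p$.*

*Proof.* (1) The scale of a test never increases, and it is a power of two between 1 and $\langle n\rangle$. There are at most $\log_2(4n)\le H$ such values, and there are $2n+1$ tests.

(2) The reciprocals of the scales of one test sum to at most 2. So a load never exceeds $1+2(2n+1)/H\le4n+3$. When $L_i$ increases from $L$ to $L'$, the new interval has length at most
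$$\frac{L'-L}{HL'}\le\frac1H\ln\frac{L'}L .$$
The total length is therefore at most $\ln(4n+3)/H\le1/2$.

(3) Until the phase finishes, $R$ consists of the assignments in the current cube that satisfy no literal of $\Lambda$. Each selection removes $R\cap\ell$ from $R$ or finishes the phase, so the sets $Q_c$ are disjoint.

Let $i\in I[C]$. If $\vec a_i$ satisfies a literal of $\Lambda$, the claim holds for the child that supplied the first such literal. Otherwise $\vec a_i$ was in $R$ when the phase finished. Then $R$ was nonempty, so a child with test **true** was selected, and the claim holds for that child.

(4) At most $n+1$ children are selected. Scales are recomputed whenever $R$ changes, so a selected child has $\sigma_c\le1+(2n/p)\sum_{i\in Q_c}w_i^2$. By disjointness, $\sum\sigma_c\le3n+1$, and hence $\sum\tau_c\le3N$.

Every child, selected or not, has $\sum_{i\in A_c}w_i^2\le\sigma_cp/n$. Let $C_0$ be the first cube of the phase. By part 1, at all times
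$$\sum_{i\in I[C_0]}w_i^2L_i\le p+\sum_c\frac1{H\sigma_c}\sum_{i\in A_c}w_i^2\le p+(2n+1)H\cdot\frac p{Hn}\le4p .$$
Loads only increase, so $u_{ic}\le2L_iw_i$ for the final loads. Disjointness of the $Q_c$ now gives $\sum M_c\le8p$. □

### 3.3. Correctness and running time

Fix the target, assignments, weights, and chain given to $GROW_j$. They determine the division of the chain into phases. A phase uses no outcome of the earlier phases, so we analyze one phase on its own, without conditioning on the others.

Call $Z=\{i\in I:U_i\ge1/2\}$ the *reserve*. No child receives an example from it. Let $\mathrm{err}_Z$ denote $\mathrm{err}$ restricted to the reserve. Let $W_c$ and $\mathrm{err}_c$ denote $W$ and $\mathrm{err}$ for the weighted sample of the child $c$.

A child $c$ is *good* if it succeeds on the chain it receives, and the following hold for every cube $C'$ of that chain and every $T\in\mathcal T_{j-1}$:
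$$\sum_{\substack{i\in Z\cap I[C'],\ u_{ic}\le1\\ T(\vec a_i)\ne f(\vec a_i)}}w_i\le\tau_c\big(2\,\mathrm{err}_c(T,C')+4K_{j-1}\big), \tag{3}$$
$$W_c(C')\le\frac4{\tau_c}\sum_{i\in I[C']}w_iu_{ic}+b . \tag{4}$$

The chain received by a child is random. The next lemma shows that it can nevertheless be treated as fixed. This avoids a union bound over all $3^n$ cubes.

**Lemma 8** *Suppose that $GROW_{j-1}$ is reliable. For each name $c$, the probability that the phase creates a child $c$ that is not good is at most $\beta_{j-1}+2(n+1)e^{-b}$.*

*Proof.* Draw the coins for every name in advance. Define the *muted run* of the phase, with the same labels, numbers $U_i$, and coins, as follows. When $c$ is created, its loads, weights, and intervals are computed as usual. However, $I_c$ is not formed, and every answer of $c$ is taken to be "none".

The real and muted runs make the same moves until the real run selects $c$, and after that $c$ receives no more cubes. So $c$ is created in both runs or in neither, with the same weights and intervals. Its real chain is a prefix of its muted chain. It therefore suffices to prove the bound for a copy of $GROW_{j-1}$ that uses the coins of $c$, the sample $I_c$, and the whole muted chain.

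Let $\Gamma$ record the following data of the muted run:

- the coins of all names other than $c$;
- for each child $c'\ne c$, the set $\{i\in A_{c'}:U_i\in J_{ic'}\}$ and the labels of its members.

Call an example *free* if it belongs to none of these sets. The record determines the whole muted run, including every interval and the chain of $c$.

Fix a possible value $\Gamma_0$ in which $c$ is created, and compute the intervals from it. By induction on the steps of the muted run, $\Gamma=\Gamma_0$ holds exactly when:

- the coins of the other names are as recorded;
- each example recorded for a child $c'$ has $U_i\in J_{ic'}$ and has the recorded label;
- each free example has $U_i$ outside all of its intervals $J_{ic'}$ with $c'\ne c$.

These are separate conditions on independent variables. Thus, given $\Gamma=\Gamma_0$, the numbers $U_i$ of the free examples, their labels, and the coins of $c$ remain mutually independent. These labels and coins keep their original distributions.

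By lemma 7(2), the number $U_i$ of a free example $i\in A_c$ is conditionally uniform on a set of measure between $1/2$ and 1. This set contains $J_{ic}$. Hence the free examples $i\in A_c$ with $u_{ic}\le1$ enter $I_c$ independently, with probabilities in $[q_{ic},2q_{ic}]$, and no other example enters $I_c$.

Fix a cube $C'$ of the muted chain. For each $T$, the quantity $\mathrm{err}_c(T,C')$ is conditionally a sum of independent variables in $[0,1]$. By (1), its mean is at least $1/\tau_c$ times the total weight $\sum w_i$ of the free examples in $I[C']$ with $u_{ic}\le1$ on which $T$ errs. Every reserve example is free. So lemma 4(2) gives (3) for all $T$, except with probability $e^{-b}$.

Similarly, $W_c(C')$ is such a sum, with mean at most $(2/\tau_c)\sum_{i\in I[C']}w_iu_{ic}$. So lemma 4(1) gives (4), except with probability $e^{-b}$. There are at most $n+1$ cubes $C'$.

Finally, condition also on $I_c$. The assignments, weights, and chain of the copy are now fixed, while its labels and coins have their original distribution. By reliability, it fails with probability at most $\beta_{j-1}$. Averaging over the conditioning proves the lemma. □

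A phase is *good* if all its children are good and, for every cube $C$ of the phase and every $T\in\mathcal T_j$,
$$\mathrm{err}(T,C)\le4\,\mathrm{err}_Z(T,C)+8K_j . \tag{5}$$

**Lemma 9** *The answers of a good phase satisfy* (S).

*Proof.* Assume $\theta\le\eta+\gamma\omega$, and let the phase answer $C$ with $T$. Write $\alpha=\alpha_{j-1}\ge3$.

For a selected child $c$, we bound the weight of the examples in $Z\cap Q_c$ on which $T_c$ errs. Those with $u_{ic}>1$ have total weight at most $M_c$. For the others we apply (3), property (S) of the child, and (4), all at the cube on which $c$ was selected. Since $b\le K_{j-1}$, the total is at most
$$M_c+\tau_c\left(2\alpha\Big(\frac{4M_c}{\tau_c}+b+K_{j-1}\Big)+4K_{j-1}\right)\le9\alpha M_c+6\alpha\tau_cK_{j-1}.$$

Sum over the selected children. Parts 3 and 4 of lemma 7, together with (2), give
$$\mathrm{err}_Z(T,C)\le72\alpha p+18\alpha K_j\le144\alpha(1+W(C))+18\alpha K_j .$$
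By (5) and $K_j\ge1$,
$$\mathrm{err}(T,C)\le576\alpha(1+W(C))+(72\alpha+8)K_j\le700\alpha\,(W(C)+K_j).\qquad\square$$

**Lemma 10** *The answers of a good phase satisfy* (C).

*Proof.* Assume that $\theta\ge\eta$, that $f$ has rank at most $j$ on $C$, and that the answer to $C$ is "none". Then $R$ is a nonempty subcube of $C$, and for every available test $\ell$ the child of $\ell$ has answered "none" to $R\cap\ell$. By lemma 1, $f$ has rank at most $j-1$ on one of these cubes. This contradicts property (C) of that child. □

**Lemma 11** *Let $\Phi=\log_2(2m+2)$. There is an absolute constant $c_0$ such that, on any sample of $s\le m$ examples and any chain, $GROW_j$ takes total time at most*
$$c_0(j+1)\,nH\,\Phi^j\,(s+N^j).$$

*Proof.* Trees are passed by pointers, and each cube after the first is passed as a single literal. All weights arising in *LEARN* are powers of two. The endpoints of the intervals are multiples of $1/(H^2\langle n\rangle\langle4n+3\rangle)$, so only $O(\log n)$ bits of each $U_i$ are needed.

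$GROW_0$ scans its sample once per cube, in total time $O(n(s+1))$.

Let $j\ge1$. The value $p$ lies in $[1,m+1]$ and is at least halved between phases, so there are at most $\Phi$ phases. Consider the work of one phase outside its children.

- Computing $W(C)$ for all its cubes, and the initial values $W(R\cap\ell)$, takes time $O(n(s+1))$.
- The set $R$ changes at most $n+1$ times. Each change costs $O(s+n)$, plus $O(n)$ for each example that leaves $R$.
- At most $(2n+1)H$ children are created, each in time $O(s+n)$.

This work is at most $c_0nH(s+n)$ for a suitable $c_0$. The phase has at most $(2n+1)H\le N$ children, and their sample sizes sum to at most $s$. By induction, the total time is at most
$$\Phi\Big(c_0nH(s+n)+c_0\,j\,nH\Phi^{j-1}(s+N\cdot N^{j-1})\Big)\le c_0(j+1)nH\Phi^j(s+N^j).\qquad\square$$

**Theorem 12** *$GROW_j$ is reliable for every $j\ge0$.*

*Proof.* Lemma 6 is the case $j=0$. Assume the claim for $j-1$. Each example enters the reserve independently with probability $1/2$. By lemma 4(2), inequality (5) fails in a given phase with probability at most $(n+1)e^{-b}$, and this is at most $\beta_{j-1}/16$. By lemmas 7(1) and 8, the phase fails to be good with probability at most
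$$(2n+1)H\cdot\tfrac98\beta_{j-1}+\tfrac1{16}\beta_{j-1}\le N\beta_{j-1}.$$
There are at most $n+1\le N$ phases. So all of them are good except with probability $N^2\beta_{j-1}=\beta_j$, and lemmas 9 and 10 apply. □

Our main result follows.

**Theorem 13** *There is an absolute constant $c_1$ with the following property. For every $r\ge1$, every $f\in r$-DT$(n)$, every distribution $D$, and every $\eta\le\eta_b<1/2$, LEARN with the builder $GROW_r$ draws*
$$m\le\frac{(c_1n\log^2n)^r}{\epsilon^2\gamma^2}\,\log\frac n{\epsilon\gamma\delta}$$
*examples and runs in time $O\big(r\,mn\,(\log_2(2m+2))^{r+2}\big)$. It outputs a decision tree $T$ of rank at most $r$, and $d(T,f)\le\epsilon$ with probability at least $1-\delta$.*

*In particular, for fixed $r$ it uses $\tilde O(n^r/(\epsilon\gamma)^2)$ examples and $\tilde O(n^{r+1}/(\epsilon\gamma)^2)$ time.*

*Proof.* Correctness follows from theorems 5 and 12 and lemma 2. Since $\omega>\epsilon/(16\alpha_r)$, we have $m\le256\alpha_r^2N^rb/(\epsilon\gamma)^2$. Here $N=O(n\log^2n)$ and $b=O(r\log(n/(\epsilon\gamma\delta)))$, which gives the sample bound.

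*LEARN* runs $O(\log g)=O(\Phi)$ trials. Since $N^r\le m$ and $H=O(\Phi)$, lemma 11 gives the time bound. The output has at most $(n+1)^r\le m$ leaves, so it can be written within the same time. □

**Corollary 14** *Suppose that $s\ge2$ and that $s$, $1/\epsilon$, $1/\gamma$, and $1/\delta$ are bounded by a polynomial in $n$. Then decision trees with at most $s$ leaves are learnable from $EX_\eta$ by decision trees in time $n^{1+(1+o(1))\log_2s}/(\epsilon\gamma)^2$.*

*Proof.* A tree of rank $r$ has at least $2^r$ leaves. Apply theorem 13 with $r=\lfloor\log_2s\rfloor$, and note that $\log m=O(\log^2n)$. □

The bounds of Ehrenfeucht and Haussler and of Sakakibara have leading exponent $3\log_2s$ in this setting.

### 3.4. Learning without noise

When the labels are correct, children may share examples. This saves a factor $1/\epsilon$.

**Theorem 15** *If $\eta=0$, then $r$-DT$(n)$ is learnable by trees of rank at most $r$ with $\tilde O(n^r/\epsilon)$ examples and in expected time $\tilde O(n^{r+1}/\epsilon)$.*

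*Proof.* Modify the builders as follows. All weights are 1. $GROW_0$ answers with $v$ if every example in the cube has label $v$, and with "none" if both labels occur. For $j\ge1$, $GROW_j$ never begins a second phase, and it uses no loads or intervals. It puts each $i\in A_c$ into $I_c$ with probability $1/\sigma_c$, independently for all $i$ and $c$.

Parts 1 and 3 of lemma 7 and the bound $\sum\sigma_c\le3(n+1)$ keep their proofs. By induction as in lemma 10, $GROW_j$ always answers with a tree when $f$ has rank at most $j$ on the cube.

Put $K_j'=(18(n+1))^jb$. We claim that for a fixed sample and chain, except with probability $\beta_j$, every answer $T$ to a cube $C$ has $\mathrm{err}(T,C)\le K'_j$. For $j=0$ there are no errors.

Let $j\ge1$, and mute a child $c$ as in lemma 8. The muted run is now independent both of the coins that form $I_c$ and of the coins of $c$. Apply the inductive hypothesis and lemma 4(2) to the muted chain. Except with probability $\beta_{j-1}+(n+1)e^{-b}$, every answer $T'$ of $c$ to a cube $C'$ satisfies
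$$\mathrm{err}(T',C')\le\sigma_c\big(2K'_{j-1}+4(n+1)^{j-1}b\big)\le6\sigma_cK'_{j-1}.$$
A union bound over the names costs at most $\beta_j$. Summing over the selected children then proves the claim.

Take $b=\lceil\ln(2N^{2r+1}/\delta)\rceil$ and $m=\lceil6K_r'/\epsilon\rceil$, and run $GROW_r$ once on $m$ examples and the cube $X_n$. By the claim and lemma 4(2), with probability at least $1-\delta$ the output satisfies $m\,d(T,f)\le6K'_r\le\epsilon m$.

For the running time, note that $|A_c|/\sigma_c\le p/n$. So a builder with $s$ examples gives its children at most $3H(s+1)$ examples in total, in expectation. There are at most $N^k$ builders at depth $k$ of the recursion. Hence the expected total sample size at each depth is $\tilde O(m)$. As in lemma 11, a builder's own work is $O(nH(s+n))$ at depths below $r$, and $O(n(s+1))$ at depth $r$. The expected total is $\tilde O(mn)$. □

## 4. A lower bound on the running time

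A lower bound on the number of examples leaves open that a learner might inspect only a few attributes of each. We rule this out. The proof follows the usual method for sample-size lower bounds (Ehrenfeucht et al., 1989; Simon, 1996), which places random labels on a set of probability $O(\epsilon)$. We arrange in addition that an example is useless until the learner has found one of a few hidden attributes.

**Theorem 16** *Let $r\ge1$, $k=\lfloor n/(2r+2)\rfloor\ge1$, $\epsilon\le1/16$, $\delta\le1/8$, and $0\le\eta<1/2$. Consider any learning algorithm for $r$-DT$(n)$. It may know $\eta$ and $D$, obtain examples and labels free of charge, and output any Boolean function. For some target and distribution, the expected number of attribute values that it reads is at least*
$$\frac{k^{r+1}}{600\,\epsilon\,(1-2\eta)^2}.$$

*Proof.* Form blocks $0,\ldots,r$, each consisting of $k$ pairs of variables, with all pairs disjoint. Number the two positions of each pair 0 and 1. Put $\rho=16\epsilon$, and draw a *pattern* $\pi$ as follows.

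- With probability $1-\rho$ it is *common*, and consists of one uniformly random pair from block 0.
- With probability $\rho$ it is *rare*, and consists of one uniformly random pair from each of the blocks $1,\ldots,r$.

Let $\vec a(\pi,s)$ have ones exactly in position $s$ of the pairs of $\pi$. Let $D$ be its distribution when $s$ is an independent fair bit.

Choose independent fair bits $h(\pi)$ for the $k^r$ rare patterns, and put $h(\pi)=0$ for the common ones. The target satisfies $f(\vec a(\pi,s))=s\oplus h(\pi)$. Such a target exists in $r$-DT$(n)$, because any function on the assignments with at most $r$ ones is computed there by a tree of rank at most $r$. Indeed, the tree can test the variables in order and, on finding a one, continue with a tree for at most $r-1$ ones.

In an example, the label $y$ is a fair bit independent of $h$, $\pi$, and the noise. The bit $z=y\oplus s$ equals $h(\pi)$, reversed with probability $\eta$. The triple $(\pi,y,z)$ determines the example.

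Say that a read *hits* if its variable lies in a pair of $\pi$. Every other read returns 0. An example is *opened* at its first hit or at its $\kappa$-th read, whichever comes first, where $\kappa=\lceil k/2\rceil$. At that moment we disclose $\pi$ and $z$, which can only help the learner. Let $q$ be the expected number of reads and $\nu$ the expected number of rare examples opened, both averaged over $h$.

Consider a read of an unopened example. Given everything seen so far, its pattern has the original distribution conditioned on at most $\kappa-1\le k/2$ misses. Each pair belongs to the pattern with probability at most $1/k$, so these misses have prior probability at least $1/2$. Consequently the read hits a rare pattern with conditional probability at most $2\rho/k$, and the pattern is rare with conditional probability at most $2\rho$. At most a fraction $1/\kappa\le2/k$ of all reads are $\kappa$-th reads. Therefore
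$$\nu\le\frac{2\rho q}k+2\rho\cdot\frac{2q}k=\frac{96\,\epsilon\,q}k . \tag{6}$$

Let $\mathrm{ent}$ denote binary entropy in bits. Condition on the learner's coins, all patterns, all labels, and the bits $z$ of the common examples. These are jointly independent of $h$. The run is then determined by the bits $z$ of the rare examples, in the order in which they are opened. Given the earlier bits, each new one has entropy at most 1, and it has entropy $\mathrm{ent}(\eta)$ when $h$ is also given. By the chain rule, the mutual information between $h$ and the output is at most
$$\nu\,(1-\mathrm{ent}(\eta))\le\nu\,(1-2\eta)^2, \tag{7}$$
where we used the standard inequality $\mathrm{ent}(\eta)\ge4\eta(1-\eta)$.

For a rare $\pi$, estimate $h(\pi)$ by the value of the output at $\vec a(\pi,0)$. This assignment has probability $8\epsilon/k^r$. An output with error at most $\epsilon$ thus gets at most $1/8$ of these estimates wrong, so the expected fraction of wrong estimates is at most $1/8+\delta\le1/4$. The bits $h(\pi)$ are independent. By Fano's inequality and concavity, the mutual information is at least
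$$k^r(1-\mathrm{ent}(1/4))\ge0.18\,k^r.$$
Together with (6) and (7), this gives the stated bound on $q$. Some choice of $h$ attains at least the average. □

## 5. Conclusions

For fixed $r$, decision trees of rank at most $r$ can be learned under classification noise, by trees of the same rank, in time nearly linear in the length of a sample of $\tilde O(n^r/(\epsilon\gamma)^2)$ examples. This lowers the exponent of $n$ in Sakakibara's running time from $3r+1$ to $r+1$, and no algorithm achieves a smaller exponent. The dependence on the noise rate is also optimal up to logarithmic factors. Without noise, the time needed at constant confidence is $\tilde\Theta(n^{r+1}/\epsilon)$.

Three questions remain.

1. With noise, our upper and lower bounds differ by a factor $1/\epsilon$. For halfspaces with a margin, Diakonikolas et al. (2023) give evidence that efficient algorithms need a quadratic dependence on $1/\epsilon$. We have not proved such a statement for trees.
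2. Our bounds contain factors $(\log m)^{O(r)}$ and large constants, so the improvement is asymptotic. It would be useful to reduce them.
3. Our construction uses the recursive structure of trees. We do not know whether the larger class of $r$-decision lists can be learned in time $n^{r+O(1)}$.

## References

Angluin, D., & Laird, P. (1988). Learning from noisy examples. *Machine Learning, 2*, 343–370.

Aslam, J.A., & Decatur, S.E. (1998). Specification and simulation of statistical query algorithms for efficiency and noise tolerance. *Journal of Computer and System Sciences, 56*, 191–208.

Bessiere, C., & Debruyne, R. (2005). Optimal and suboptimal singleton arc consistency algorithms. *Proceedings of IJCAI 2005*.

Blum, A. (1992). Rank-r decision trees are a subclass of r-decision lists. *Information Processing Letters, 42*, 183–185.

Blum, A., & Hardt, M. (2015). The Ladder: A reliable leaderboard for machine learning competitions. *Proceedings of ICML 2015*.

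Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M.K. (1987). Occam's razor. *Information Processing Letters, 24*, 377–380.

Diakonikolas, I., Diakonikolas, J., Kane, D.M., Wang, P., & Zarifis, N. (2023). Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., & Roth, A. (2015). The reusable holdout: Preserving validity in adaptive data analysis. *Science, 349*, 636–638.

Ehrenfeucht, A., & Haussler, D. (1989). Learning decision trees from random examples. *Information and Computation, 82*, 231–246.

Ehrenfeucht, A., Haussler, D., Kearns, M., & Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation, 82*, 247–261.

Elomaa, T., & Kivinen, J. (1991). *Learning decision trees from noisy examples* (Report A-1991-3). University of Helsinki, Department of Computer Science.

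Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Horvitz, D.G., & Thompson, D.J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association, 47*, 663–685.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM, 45*, 983–1006.

Koch, C., Strassle, C., & Tan, L.-Y. (2024). Fast decision tree learning solves hard coding-theoretic problems. arXiv:2409.13096.

Rivest, R.L. (1987). Learning decision lists. *Machine Learning, 2*, 229–246.

Sakakibara, Y. (1993). Noise-tolerant Occam algorithms and their applications to learning decision trees. *Machine Learning, 11*, 37–62.

Simon, H.U. (1990). On the number of examples and stages needed for learning decision trees. *Proceedings of COLT 1990*.

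Simon, H.U. (1995). Learning decision lists and trees with equivalence-queries. *Proceedings of EuroCOLT 1995*.

Simon, H.U. (1996). General bounds on the number of examples needed for learning probabilistic concepts. *Journal of Computer and System Sciences, 52*, 239–254.

Valiant, L.G. (1984). A theory of the learnable. *Communications of the ACM, 27*, 1134–1142.

Vardi, G. (2026). Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.
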